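# THE SIZE OF THE MULTIPLIERS IN KANNAN'S INTEGER FARKAS LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan proved that if a system $Ax=b$ with a bounded linear relaxation has no solution in nonnegative integers, then some integer combination $(uA)x=ub$ of its equations has none either. This paper determines how large $u$ must be. Suppose there are $m\ge2$ equations, and the entries of $A$ and $b$ are at most $\Delta\ge4$ and $\beta\ge2m$ in absolute value. Up to factors depending only on $m$, the worst case is
$$\min\{\Delta^m\beta,\ \Delta^{m+1}+\Delta^{m-2}\beta\}^{m-1}.$$
Thus it stays at $\Delta^{m^2-1}$ throughout the range $\Delta\le\beta\le\Delta^3$. For feasible systems, where the solution set is to be preserved, the worst case is $(\Delta^m\beta)^{m-1}$. Both bounds are achieved in polynomial time, whatever the number of variables. Two further results are proved: (i) for a fixed matrix of full row rank whose relaxations are bounded, the worst case over infeasible $b$ grows like an integer power of $\beta$; and (ii) for each fixed $m\ge2$, it is $\Sigma_2^p$-hard to approximate the size of the smallest multiplier within a factor $\|b\|^{m-1-\epsilon}$, even for nonnegative data.

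Keywords: integer programming, aggregation, Farkas' lemma, knapsack problem, lower bounds.

## Section 1. Introduction

We consider systems of $m\ge 2$ equations

$$Ax=b,\qquad x\in\mathbb Z^n_+ \tag{1.1}$$

with integer data. Throughout, $\Delta$ and $\beta$ are positive integers bounding the absolute values of the entries of $A$ and $b$ respectively. The system is *bounded* if $P=\{x\in\mathbb R^n_+:Ax=b\}$ is bounded, and *infeasible* if (1.1) has no solution.

An integer row vector $u$ *aggregates* the system if $(uA)x=ub$ has the same solutions in $\mathbb Z^n_+$ as (1.1). When the system is infeasible, we also call such a $u$ a *Farkas multiplier*. We write $\mu(A,b)$ for the least value of $\max_i|u_i|$ over all aggregating vectors $u$.

Kannan [80, Theorem 5.4] showed that every bounded infeasible system has a Farkas multiplier. For nonnegative data, his Theorem 2.1 gives multipliers of order $(3nm\Delta\beta)^{m+1}$. Signed data are first made nonnegative, which enlarges the numbers further. Poirion, Vu and Liberti [16, Proposition 4] treat signed data directly. Tracing their constants and clearing denominators gives a bound of order $\Delta^{m^2+2m}\beta^m$ for fixed $m$ and $n$.

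In the other direction, exponential growth of aggregated coefficients goes back to Veselov and Shevchenko [78]. Veselov [08] bounds the aggregated right hand side from below by counting the integer points that lie below a solution. An infeasible system has no such solution, so one might hope that its multipliers can be much smaller.

We show how far this hope is justified. For $\Delta\ge4$ and $\beta\ge2m$, and up to factors depending only on $m$, the largest value of $\mu(A,b)$ over all bounded systems is $(\Delta^m\beta)^{m-1}$. Over bounded infeasible systems it is

$$
\begin{cases}
(\Delta^m\beta)^{m-1} & \text{if } \beta\le\Delta,\\
\Delta^{m^2-1} & \text{if } \Delta\le\beta\le\Delta^3,\\
(\Delta^{m-2}\beta)^{m-1} & \text{if } \beta\ge\Delta^3.
\end{cases}\tag{1.2}
$$

So infeasibility saves nothing when $\beta\le\Delta$, and saves a factor of order $\Delta^{2(m-1)}$ when $\beta\ge\Delta^3$. Sections 2 and 3 prove the upper bounds by polynomial-time constructions. Section 4 gives matching examples with at most $2m+1$ variables. The lower bounds concern linear combinations of the given equations, as in Kannan's lemma, and not reductions that change the variables. We do not determine the best dependence of the constants on $m$.

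Section 5 finds the exact exponent of $\beta$ for an individual matrix. Section 6 shows that the smallest multiplier of an individual system is hard even to estimate.

We use the following notation.

- $\|\cdot\|$ is the largest absolute value of an entry, and $|\cdot|$ is Euclidean length.
- $A_j$ is the $j$th column of $A$, and $A_I$ is the submatrix with columns in $I$.
- $I+j$ and $I-j$ stand for $I\cup\{j\}$ and $I\setminus\{j\}$.
- $I$ is *independent* if the columns of $A_I$ are, and is a *basis* if also $|I|=m$.
- $\operatorname{vol}(I)=\det(A_I^TA_I)^{1/2}$, and $\operatorname{vol}(\emptyset)=1$.
- $\mathbf 1$ is a vector of ones, $e_i$ is the $i$th unit vector, and $p_i$ is the $i$th prime.
- $f\lesssim g$ means that $f\le Cg$ with $C$ depending only on $m$.

For independent $I$ we have

$$1\le\operatorname{vol}(I)\lesssim\Delta^{|I|},\qquad \operatorname{vol}(I+j)\le\sqrt m\,\Delta\operatorname{vol}(I).\tag{1.3}$$

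Computing the distance from $A_Ix_I$ to the span of $A_{I-i}$ gives

$$|x_i|\le|A_Ix_I|\,\frac{\operatorname{vol}(I-i)}{\operatorname{vol}(I)}\qquad(i\in I).\tag{1.4}$$

## Section 2. Polynomial-Time Aggregation with Small Multipliers

We begin with a bound in terms of a cross-section of the cone generated by the columns. Like Poirion, Vu and Liberti [16], we perturb a positive linear form by fractions with coprime denominators. The saving comes from doing this in a lattice basis adapted to the cross-section.

**Theorem 2.1.** Let $\theta$ be a rational row vector with $\theta A_j>0$ for all $j$. Let $Z$ be a finite set of integer vectors that contains $b$, spans $\mathbb R^m$, and satisfies $|\theta z|\le1$ for all $z\in Z$. Put
$$a_j=A_j/(\theta A_j),\qquad \mathcal V=Z\cup\{a_1,\dots,a_n\}.$$
Let $\Phi$ be the largest $(m-1)$-dimensional volume of a parallelepiped spanned by $m-1$ vectors of $\mathcal V$. Then, from these data, an aggregating vector $u$ with $\|u\|\lesssim\Phi$ can be found in polynomial time.

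We need a standard exchange argument.

**Lemma 2.2.** Given finitely many rational vectors spanning $\mathbb R^m$, we can find in polynomial time $m$ of them that form a nonsingular matrix $E$ with $\|E^{-1}v\|\le2$ for each given vector $v$.

*Proof.* Start with any nonsingular $E$. If the $i$th entry of $E^{-1}v$ exceeds 2 in absolute value, replace column $i$ by $v$. This more than doubles $|\det E|$. All the determinants are nonzero rationals of polynomial encoding length, so there are polynomially many steps. □

*Proof of Theorem 2.1.* Apply Lemma 2.2 to $\mathcal V$, and put $\nu(g)=|gE|$ for row vectors $g$. Then

$$|gv|\le2m\,\nu(g)\qquad(v\in\mathcal V).\tag{2.1}$$

If $g$ is integral and nonzero, then $|gz|\ge1$ for some $z\in Z$, so $\nu(g)\ge1/(2m)$.

The algorithm of Lenstra, Lenstra and Lovász [82], applied to the lattice generated by the rows of $E$, finds a basis $g_1,\dots,g_m$ of $\mathbb Z^m$ with
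$$\prod_i\nu(g_i)\le2^{m(m-1)/4}|\det E|.$$
Let $q_i$ be the least power of $p_i$ exceeding $8m^2\nu(g_i)$, and let $q=\prod_iq_i$. Since $8m^2\nu(g_i)>1$, we have $q_i\lesssim\nu(g_i)$. Hence $q\lesssim|\det E|$.

Write $2\theta=\sum_i\sigma_ig_i$. Choose integers $t_i$, not divisible by $p_i$, with $|t_i-q_i\sigma_i|\le1$. Put
$$w=\sum_i\frac{t_i}{q_i}g_i,\qquad u=qw.$$
Then $u$ is integral. By (2.1), $|wv-2\theta v|\le1$ for $v\in\mathcal V$. Therefore

$$wa_j\ge1\quad\text{for all } j,\qquad |wv|\le3\quad\text{for all } v\in\mathcal V.\tag{2.2}$$

Suppose that $x\in\mathbb Z^n_+$ and $wAx=wb$. Write $Ax=\sum_j\lambda_ja_j$ with $\lambda_j\ge0$. By (2.2), $\sum_j\lambda_j\le3$. So the integers $\xi_i=g_i(Ax-b)$ satisfy
$$|\xi_i|\le8m\,\nu(g_i)<q_i.$$
They also satisfy $\sum_it_i\xi_i/q_i=0$, which forces $q_i$ to divide $\xi_i$. Thus every $\xi_i$ is zero and $Ax=b$. Hence $u$ aggregates the system.

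Finally, $\|wE\|\le3$ by (2.2), so $\|u\|\lesssim|\det E|\,\|E^{-1}\|$. This is the largest absolute value of a minor of $E$ of order $m-1$, and is at most $\Phi$. □

Call the system *nondegenerate* if $A$ has rank $m$, $P\ne\emptyset$ and $b\in A\mathbb Z^n$. The other cases are handled by linear algebra.

**Lemma 2.3.** In polynomial time we can either find a Farkas multiplier with $\|u\|\lesssim\Delta^m$, or delete redundant equations so that the remaining system is nondegenerate.

*Proof.* Choose a maximal independent set of rows of $A$. If some other equation is not a consequence of these, Cramer's rule gives an integral $u$ with $uA=0$, $ub\ne0$ and $\|u\|\lesssim\Delta^{m-1}$. Otherwise delete the other equations. We may now suppose that the rank is $m$.

If $P=\emptyset$, the polyhedron $\{u:uA\ge0,\ ub=-1\}$ has a vertex. This vertex is orthogonal to $m-1$ independent columns. So a positive multiple of it is an integer vector with entries $\lesssim\Delta^{m-1}$.

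If $b\notin A\mathbb Z^n$, compute a basis matrix $B$ of this lattice (Kannan and Bachem [79]). Some row $f$ of $B^{-1}$ has $fA$ integral and $fb$ nonintegral. Both properties survive reducing the entries of $f$ modulo 1. Then $u=|\det B|f$ is a Farkas multiplier, and $\|u\|\le|\det B|\lesssim\Delta^m$. □

The bounds in Theorems 2.4 and 3.1 below are at least $\Delta^m$ and are nondecreasing in $m$. A single equation needs no aggregation. In proving these theorems we may therefore assume that the system is nondegenerate.

**Theorem 2.4.** For every bounded system, an aggregating vector with $\|u\|\lesssim(\Delta^m\beta)^{m-1}$ can be found in polynomial time.

*Proof.* Since $P$ is nonempty and bounded, $Ax=0$ has no nonzero solution $x\ge0$. Hence $\{\theta:\theta A\ge\mathbf 1\}$ is nonempty. Find a vertex $\theta_0$ of it. By Cramer's rule, $\|\theta_0\|\lesssim\Delta^{m-1}$. Apply Theorem 2.1 with
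$$\theta=\frac{\theta_0}{m\beta\|\theta_0\|},\qquad Z=\{b,e_1,\dots,e_m\}.$$
Every vector of $\mathcal V$ has length $\lesssim\Delta^m\beta$, and the bound follows. □

## Section 3. Smaller Multipliers for Infeasible Systems

**Theorem 3.1.** For every bounded infeasible system, a Farkas multiplier with
$$\|u\|\lesssim(\Delta^{m+1}+\Delta^{m-2}\beta)^{m-1}$$
can be found in polynomial time.

Together with Theorem 2.4, this gives the upper bound in (1.2). The idea is that infeasibility restricts the shape of a well chosen set $\mathcal V$. Either all its vectors are short, or they all lie close to a subspace of dimension $m-2$.

Assume for the rest of this section that the system is bounded, infeasible and nondegenerate. By Lemma 2.2, choose a basis $B_0$ with $\|A_{B_0}^{-1}A\|\le2$. Put
$$b^+=b+2A_{B_0}\mathbf 1,\qquad P^+=\{x\in\mathbb R^n_+:Ax=b^+\},\qquad X_j=\max_{x\in P^+}x_j.$$
The polyhedron $P^+$ is bounded, and $|b^+-b|\lesssim\Delta$. Each $b^+-A_j$ lies in the cone $A\mathbb R^n_+$, so $X_j\ge1$.

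Infeasibility is used only through the next lemma. Its proof is the group argument of Gomory [65].

**Lemma 3.2.** There is a constant $K$, depending only on $m$, with the following property. If $B$ is a basis and $x\in P^+$ has at most $2m$ nonzero components, then
$$x_i\le K\Delta\operatorname{vol}(B-i)\quad\text{for some } i\in B.$$

*Proof.* The vector $r=b-A\lfloor x\rfloor$ lies in $A\mathbb Z^n$ and has length $\lesssim\Delta$. The group $A\mathbb Z^n/A_B\mathbb Z^m$ has order at most $D=\operatorname{vol}(B)$ and is generated by the columns of $A$. Each of its elements is therefore a sum of fewer than $D$ columns, with repetition allowed. Thus
$$r=Ay+A_Bz,\qquad y\in\mathbb Z_+^n,\quad \sum_jy_j<D,\quad z\text{ integral}.$$
Since $|r-Ay|\lesssim D\Delta$, (1.4) gives $|z_i|\lesssim\Delta\operatorname{vol}(B-i)$.

Extend $z$ by zeros. The integer vector $\lfloor x\rfloor+y+z$ satisfies the equations of (1.1) and is nonnegative outside $B$. By infeasibility it has a negative component $i\in B$. For this $i$ we have $x_i<|z_i|$. □

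*Proof of Theorem 3.1.* A vertex of $P^+$ has at most $m$ nonzero components. So the maximum of $\sum_jx_j/(mX_j)$ over $P^+$ is at most 1. Solving the dual linear program gives $\theta$ with
$$\theta A_j\ge\frac1{mX_j}\quad\text{for all } j,\qquad\theta b^+\le1.$$
The vectors $b$, $A_j$, $b^+-b$ and $b^+-A_j$ all lie in $A\mathbb R^n_+$. Hence $\theta b$ and every $\theta A_j$ lie in $[0,1]$.

Apply Theorem 2.1 with $Z=\{b,A_1,\dots,A_n\}$. Apart from $b$, each vector of $\mathcal V$ has the form $tA_j$ with $0<t\le mX_j$. It remains to bound $\Phi$.

For each vertex $x$ of $P^+$, choose a basis $B$ containing its support. By Lemma 3.2, choose $k\in B$ such that

$$x_k\le K\Delta\operatorname{vol}(F),\qquad F=B-k.\tag{3.1}$$

Let $K'$ be a sufficiently large constant depending only on $m$. The two requirements on it appear in Case 2.

*Case 1. For every vertex $x$, some $i\in F$ has $x_i\le K'\Delta^2\operatorname{vol}(F-i)$.*

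Fix a vertex, and put $I=F-i$ and $\gamma=\operatorname{vol}(I)$. Then $|I|=m-2$. By (1.3) and (3.1),
$$x_i,\ x_k\lesssim\Delta^2\gamma\lesssim\Delta^m.$$
Consequently $A_Ix_I=b^+-x_iA_i-x_kA_k$ has length $\lesssim\beta+\Delta^3\gamma$. For $j\in I$, (1.4) gives
$$x_j\lesssim(\beta+\Delta^3\gamma)\frac{\Delta^{m-3}}\gamma\le\Delta^{m-3}\beta+\Delta^m.$$
Each $X_j$ is attained at a vertex. So every vector of $\mathcal V$ has length $\lesssim\Delta^{m-2}\beta+\Delta^{m+1}$, and the required bound on $\Phi$ follows.

*Case 2. Some vertex $x$ has $x_i>K'\Delta^2\operatorname{vol}(F-i)$ for all $i\in F$.*

Fix this vertex. Let $H$ be the hyperplane spanned by $A_F$, and put $\delta=\operatorname{vol}(F)$. By (1.4), $|A_Fx_F|>K'\Delta^2\delta$. By (3.1),
$$|A_Fx_F|=|b^+-x_kA_k|\le|b|+K_1\Delta^2\delta,$$
where $K_1$ depends only on $m$ and not on $K'$. Taking $K'\ge K_1+1$, we obtain

$$\Delta^2\delta\le|b|\lesssim\beta.\tag{3.2}$$

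In particular, $|b^+|\lesssim\beta$.

**Claim 3.3.** If $A_j\notin H$, then $|X_jA_j|\lesssim\beta$.

*Proof.* Let $x'$ be a vertex with $x'_j=X_j$. Apply Lemma 3.2 to $(x+x')/2$ and the basis $F+j$. If $K'\ge2\sqrt mK$, then for every $i\in F$,
$$x_i/2>\sqrt mK\Delta^2\operatorname{vol}(F-i)\ge K\Delta\operatorname{vol}(F+j-i).$$
So the index supplied by the lemma is $j$, and $X_j\le2K\Delta\delta$. Now use (3.2). □

Let $\eta$ be the orthogonal projection of $\theta$ onto $H$, scaled to length 1. Then $\eta A_j>0$ whenever $A_j\in H$. The subspace $H'=\{v\in H:\eta v=0\}$ has dimension $m-2$.

**Claim 3.4.** If $A_j\in H$, then $X_jA_j$ has length $\lesssim\Delta^{m-1}\beta$ and lies at distance $\lesssim\beta$ from $H'$.

*Proof.* Let $x'$ be a vertex with $x'_j=X_j$, and let $I=\{l:x'_l>0,\ A_l\in H\}$. This set is independent, contains $j$, and has at most $m-1$ elements.

The vector $v=A_Ix'_I$ differs from $b^+$ by at most $m$ terms $x'_lA_l$ with $A_l\notin H$. By Claim 3.3, $|v|\lesssim\beta$. Hence $X_j\lesssim\Delta^{m-2}\beta$ by (1.4), which gives the bound on the length. The distance in question is $X_j\,\eta A_j\le\eta v\lesssim\beta$. □

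Thus each vector of $\mathcal V$ is the sum of a vector in $H'$ of length $\lesssim\Delta^{m-1}\beta$ and a vector of length $\lesssim\beta$. Expand the exterior product of $m-1$ such sums. The term with all its factors in $H'$ vanishes, and so
$$\Phi\lesssim\beta\,(\Delta^{m-1}\beta)^{m-2}=(\Delta^{m-2}\beta)^{m-1}.$$
This proves Theorem 3.1. □

## Section 4. Systems That Require Large Multipliers

**Theorem 4.1.** Let $m\ge2$, $\Delta\ge4$ and $\beta\ge2m$. Among the bounded systems with $m$ equations, at most $2m+1$ variables, $\|A\|\le\Delta$ and $\|b\|\le\beta$, there are:

(a) a feasible system with $\mu(A,b)\gtrsim(\Delta^m\beta)^{m-1}$;

(b) an infeasible system with $\mu(A,b)\gtrsim(\Delta^m\min\{\Delta,\beta\})^{m-1}$;

(c) an infeasible system with $\mu(A,b)\gtrsim(\Delta^{m-2}\beta)^{m-1}$.

Part (a) matches Theorem 2.4. Parts (b) and (c) give the lower bound in (1.2).

An integer vector is *primitive* if its entries have greatest common divisor 1. For (b) and (c) we construct systems that fail for a reason of parity, but become feasible when any primitive vector from a large region is added to the right hand side. A change of coordinates then makes the data small. We first prove two lemmas. The first is a pigeonhole count of the kind used by Veselov [08].

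**Lemma 4.2.** Let $c\in\mathbb Z^m$ be positive. Let $w$ be an integer row vector such that $wv\ne0$ for every primitive $v$ with $v>-c$ componentwise. Then the $w_i$ all have the same sign, and $|w_i|\ge\prod_{j\ne i}c_j$ for each $i$.

*Proof.* Dividing $v$ by a positive integer preserves $v>-c$. So the hypothesis holds for all nonzero integer vectors $v>-c$. A zero entry of $w$, or two entries of opposite sign, would give a nonzero $v\ge0$ with $wv=0$. This proves the first assertion.

Suppose $|w_i|<\prod_{j\ne i}c_j$. Then two of the sums $\sum_{j\ne i}w_jy_j$, with integers $0\le y_j<c_j$, are congruent modulo $w_i$. Their difference yields a nonzero integer $v$ with $wv=0$ and $|v_j|<c_j$ for $j\ne i$. Changing the sign of $v$ if necessary gives $v_i\ge0$, a contradiction. □

**Lemma 4.3.** For positive integers $k$ and $t$, there are a nonsingular $k\times k$ integer matrix $V$ and an integer vector $g$ such that
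$$\|V\|\le t+1,\qquad g\ge t^{k-1}\mathbf 1,\qquad Vg=e_1,\qquad V\mathbf 1=e_k.$$

*Proof.* Define linear forms $\ell_i(v)=v_i-v_k$ for $i<k$, and $\ell_k(v)=v_k$. Let the rows of $V$ be $\ell_1$ and $\ell_i-t\ell_{i-1}$ for $2\le i\le k$. Take $g_k=t^{k-1}$, and $g_i=t^{k-1}+t^{i-1}$ for $i<k$. Then $\ell_i(g)=t^{i-1}$ for every $i$, and the assertions follow. □

*Proof of Theorem 4.1.* Put $t=\lfloor\Delta/4\rfloor$. Each system below is obtained by nonsingular row operations from one with nonnegative, nonzero columns. So each is bounded.

(a) Take $V$ and $g$ from Lemma 4.3 with $k=m$. The system $Vx=\beta e_1$ has the single solution $c=\beta g$. If $u$ aggregates it, then $w=uV$ satisfies the hypothesis of Lemma 4.2, since otherwise $c+v$ would be a second solution of the aggregated equation. As $u_1=uVg=wg$,
$$|u_1|\ge|w_1|g_1\ge(\beta t^{m-1})^{m-1}t^{m-1}=(t^m\beta)^{m-1}.$$

(b) Keep $V$ and $g$. Put $s=\min\{t,\lfloor\beta/(2m)\rfloor\}$ and $c=2sg$. Consider

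$$2z+y+\Big(y_0+\sum_{i=1}^my_i\Big)c=mc-\mathbf 1,\qquad y,z\in\mathbb Z_+^m,\quad y_0\in\mathbb Z_+.\tag{4.1}$$

In a solution, $y_1,\dots,y_m$ would all be odd, and the left side would be at least $mc$. Thus (4.1) is infeasible.

Now let $v>-c$ be primitive. Some entry of $v$ is odd, so the nonnegative vector $c-\mathbf 1+v$ has at most $m-1$ odd entries. Write this vector as $2z+y$ with $y\in\{0,1\}^m$, and put $y_0=m-1-\sum_iy_i$. The left side of (4.1) then equals $mc-\mathbf 1+v$. Hence every Farkas multiplier $w$ of (4.1) has $wv\ne0$, and Lemma 4.2 applies to it.

Multiply (4.1) by $V$. The columns become $2Ve_i$, $Ve_i+2se_1$ and $2se_1$. Their entries are at most $4t\le\Delta$ in absolute value. The right hand side becomes $2mse_1-e_m$, with entries at most $\beta$ in absolute value. If $u$ is a Farkas multiplier of the new system, then $w=uV$ is one of (4.1). As in (a),

$$|u_1|=|wg|\ge(2st^m)^{m-1}.\tag{4.2}$$

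(c) For any positive vector $c\in\mathbb Z^{m-1}$ with even entries, consider

$$2z+y=c-\mathbf 1,\qquad y_0+\sum_{i=1}^{m-1}y_i=m-2,\qquad y,z\in\mathbb Z_+^{m-1},\quad y_0\in\mathbb Z_+.\tag{4.3}$$

This is infeasible, because $y_1,\dots,y_{m-1}$ would all be odd.

Let $(v,v_m)$ be primitive, with $v>-c$ and $v_m\ge0$. Then $c-\mathbf 1+v$ has at most $m-2+v_m$ odd entries. This is clear if $v_m\ge1$. If $v_m=0$, it holds because $v$ has an odd entry. So (4.3) becomes feasible when $(v,v_m)$ is added to its right hand side. By Lemma 4.2, applied with the vector $(c,1)$, every Farkas multiplier $w$ of (4.3) satisfies

$$|w_m|\ge c_1\cdots c_{m-1}.\tag{4.4}$$

Take $V$ and $g$ from Lemma 4.3 with $k=m-1$. Put $s=\lfloor\beta/2\rfloor$ and $c=2sg$, and multiply the first $m-1$ equations by $V$. The coefficients are at most $2t+2\le\Delta$ in absolute value. The right hand side becomes $(2se_1-e_{m-1},\,m-2)$, with entries at most $\beta$ in absolute value. The multiplier of the last equation is unaffected, so $|u_m|\ge(2st^{m-2})^{m-1}$. □

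Inequality (4.2) has no hidden constants. With $\Delta=8$ and $\beta=2m$, it gives bounded infeasible systems in which every Farkas multiplier has an entry of absolute value at least $2^{m^2-1}$.

## Section 5. The Growth Exponent of a Fixed Matrix

In this section $A$ is a fixed matrix of rank $m$ such that $Ax=0$, $x\ge0$ implies $x=0$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $A$. Put
$$S=A\mathbb Z_+^n,\qquad\Gamma=A\mathbb Z^n,\qquad C=A\mathbb R^n_+.$$

Let $F$ index the columns lying on a proper face of $C$. Let $L$ be their linear span, and $G$ the lattice they generate. For $b_0\in\Gamma\setminus(S+G)$, define $k(F,b_0)$ as the least codimension in $L$ of a rational subspace $W\subseteq L$ with

$$(b_0+W)\cap(S+G)=\emptyset.\tag{5.1}$$

Since $W=\{0\}$ qualifies, $k(F,b_0)\le m-1$. Let $k(A)$ be the maximum of $k(F,b_0)$ over all such pairs.

**Theorem 5.1.** As $\beta\to\infty$,
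$$\max\{\mu(A,b):b\in\mathbb Z^m\setminus S,\ \|b\|\le\beta\}=\Theta(\beta^{k(A)}).$$
Each of the exponents $0,1,\dots,m-1$ occurs for a matrix with entries in $\{0,1,2\}$.

We use the classical aggregation of nonnegative equations by coprime moduli.

**Lemma 5.2.** Let $A'$ be a nonnegative integer matrix with $l$ rows. Let $b'$ be integral with $\|b'\|\le B$, where $B\ge1$. Then $A'x=b'$ is aggregated by a vector $w\ge0$ with $\|w\|\le(p_lB)^{l-1}$.

*Proof.* If some $b'_i<0$, take $w=e_i$. Otherwise let $q_i$ be the least power of $p_i$ exceeding $B$, and put $w_i=\prod_{j\ne i}q_j$. Suppose $wA'x=wb'$ with $x$ nonnegative and integral. Then $(A'x)_i\equiv b'_i\pmod{q_i}$, so $(A'x)_i\ge b'_i$ for all $i$. Since $w>0$, equality holds throughout. □

*Proof of Theorem 5.1.* We first prove the upper bound. By Lemma 2.3, we need only consider $b\in(\Gamma\cap C)\setminus S$. These vectors fall into finitely many families parallel to faces, as is known from the theory of affine monoids (see Katthän [15]). We include the short argument.

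**Claim 5.3.** There are finitely many pairs $(F,b_0)$ as above whose cosets $b_0+G$ cover $(\Gamma\cap C)\setminus S$.

*Proof.* The set $\Gamma\cap C$ is the union of the sets $g+S$, over the finitely many $g\in\Gamma\cap A[0,1)^n$. For each $g$, the set $\{x\in\mathbb Z_+^n:g+Ax\notin S\}$ is closed downwards. By Dickson's lemma it is a finite union of sets $x^0+\mathbb Z_+^I$. For each of these, $b_0=g+Ax^0$ lies outside $S+A_I\mathbb Z^I$.

Let $F$ correspond to the smallest face containing the columns of $A_I$. Some positive integer multiple of $A_I\mathbf 1$ is a combination of all the columns of $A_F$ with positive integer coefficients. Hence $S+A_I\mathbb Z^I=S+G$. The face is proper, since otherwise $S+G=\Gamma$ would contain $b_0$. □

Fix one of these pairs, and a subspace $W$ of codimension $k=k(F,b_0)$ satisfying (5.1).

Because $L$ is the span of a face, there is an integer matrix $U$ with kernel $L$ and $UA\ge0$. Apply Lemma 5.2 to $UAx=Ub_0$. This gives an integer row $h$, vanishing on $L$, such that $hA\ge0$ and
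$$s\in S,\quad hs=hb_0\quad\Longrightarrow\quad s-b_0\in L.$$

Choose an integer $d\ge1$ with $d(\mathbb Z^m\cap L)\subseteq G$. Choose a $k\times m$ integer matrix $f$ that maps $\mathbb Z^m\cap L$ onto $\mathbb Z^k$ with kernel $\mathbb Z^m\cap W$. If $v\in\mathbb Z^m\cap L$ and $fv\equiv0\pmod d$, then $v\in W+G$. There is an integer row that is positive on all columns of $A$. Adding suitable multiples of it to the rows of $f$ gives $f'\equiv f\pmod d$ with $f'A\ge0$.

Let $b\in b_0+G$. If some $s\in S$ satisfied $hs=hb$ and $f's=f'b$, we would have $s-b\in W+G$, contrary to (5.1). So the $k+1$ equations
$$hAx=hb,\qquad f'Ax=f'b$$
form an infeasible system. Its coefficients are nonnegative and its right hand sides are $O(\beta)$. Lemma 5.2 now gives $\mu(A,b)=O(\beta^k)$.

We turn to the lower bound. It is trivial if $k(A)=0$. Otherwise fix a pair with $k=k(F,b_0)=k(A)$, and let $d$ be as above. For positive integers $N$ put
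$$b_N=b_0+NA_F\mathbf 1.$$
Then $b_N\notin S$ and $\|b_N\|=O(N)$. Let $u$ be a Farkas multiplier for $b_N$.

Let $\gamma_1,\dots,\gamma_r$ be a basis of $\Gamma\cap L$, and put $\gamma_0=A\mathbf 1$, which is not in $L$. Let $R=\lfloor\epsilon N\rfloor$, where $\epsilon>0$ is a sufficiently small constant independent of $u$, and $N$ is large. Call $v=\sum_{i=0}^r\xi_i\gamma_i$ a *short relation* if $\xi$ is integral, $\|\xi\|\le R$ and $uv=0$.

**Claim 5.4.** The span $W$ of the short relations lies in $L$ and satisfies (5.1).

*Proof.* Suppose a short relation $v$ has $\xi_0\ne0$, say $\xi_0\ge1$. Write $b_0=Ax^0$ with $x^0$ integral, and fix a positive multiple $\tau$ of $d$ with $\tau\ge\|x^0\|$. Then
$$b_N+\tau v=A(x^0+\tau\xi_0\mathbf 1)+A_F(N\mathbf 1+z),$$
where $z$ is integral and $\|z\|=O(R)$. For small $\epsilon$ this vector lies in $S$. Since $uv=0$, this contradicts the choice of $u$. Hence $W\subseteq L$.

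Next suppose $b_0+w\in S+G$ for some $w\in W$. Take a basis of $W$ consisting of short relations. Multiplied by $d$, its vectors lie in $G\cap W$. Subtracting integer multiples of these from $w$, we may assume $\|w\|=O(R)$.

Write $b_0+w=Ay+g$, where $g\in G$ and $y\in\mathbb Z^n_+$ vanishes on $F$. Applying a linear form that is zero on $L$ and positive on the other columns shows that $\|y\|=O(1)$. So $g=A_Fz$ with $z$ integral and $\|z\|=O(R)$. Then
$$b_N+w=Ay+A_F(N\mathbf 1+z)\in S.$$
Since $uw=0$, this is again a contradiction. □

By the definition of $k$, the subspace $W$ has codimension at least $k+1$ in $L+\mathbb R\gamma_0$. Choose $k+1$ of the $\gamma_i$ that are independent modulo $W$. Their $(R+1)^{k+1}$ combinations with coefficients in $\{0,\dots,R\}$ take distinct values under $u$. These values are integers of size $O(R\|u\|)$. Hence $\|u\|=\Omega(N^k)$, as required.

Finally, the identity matrix has exponent 0. By (4.4) with $c=2s\mathbf 1$ and $s\to\infty$, the matrix of (4.3) with $k+1$ rows has exponent $k$. Taking a direct sum with an identity matrix adds rows without changing the exponent. □

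## Section 6. A $\Sigma_2^p$-Completeness Result for the Smallest Multiplier

For infeasible systems with nonnegative data, Lemma 5.2 gives $1\le\mu(A,b)\lesssim\|b\|^{m-1}$. We show that it is hard to tell the two ends of this range apart.

**Theorem 6.1.** Fix $m\ge2$ and $0<\epsilon<1/2$. Given a bounded infeasible system of $m$ equations with nonnegative data, it is $\Sigma_2^p$-hard to distinguish
$$\mu(A,b)\le\|b\|^\epsilon\qquad\text{from}\qquad\mu(A,b)\ge\|b\|^{m-1-\epsilon}.$$
In particular, deciding whether a system has a Farkas multiplier with $\|u\|$ at most a given number is $\Sigma_2^p$-complete, already for two equations.

*Proof.* The decision problem lies in $\Sigma_2^p$ because integer programming feasibility lies in NP (Borosh and Treybig [76]). We reduce from the following $\Sigma_2^p$-complete question (Stockmeyer [76]). We are given a Boolean formula $\varphi(\alpha,\sigma)$, where $\alpha$ consists of $\ell\ge1$ bits, read as an integer in $[0,2^\ell)$. Call $\alpha$ *good* if $\varphi(\alpha,\sigma)$ holds for all $\sigma$. Is there a good $\alpha$?

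Put $K=m2^{\ell m}$ and $M=K^m$. For $v\in\mathbb Z^m$ write $v(X)=\sum_iv_iX^{i-1}$, and let
$$Q=\{v\in\mathbb Z^m:\ 0<\|v\|\le K^{m-1},\ \text{no good $\alpha$ is a root of }v(X)\}.$$
Integer roots can be found in polynomial time. Membership in $Q$ is therefore certified by giving a falsifying $\sigma$ for each root in $[0,2^\ell)$. So we can build a polynomial-size circuit that reads a vector in $\{0,\dots,M-1\}^m$ and a certificate, and verifies that the vector is congruent modulo $M$ to a member of $Q$.

Represent each wire by a variable, restricted to $\{0,1\}$ by an equation $y+\bar y=1$. Represent a NAND gate with inputs $y,y'$ and output $y''$ by $y+y'+2y''+t=3$, where $t$ is a further 0–1 variable. Set the output wire equal to 1. By Kannan [80, Theorems 2.1 and 2.2], these equations can be replaced in polynomial time by one equation $ay=a_0$, with positive coefficients and the same solutions.

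Let $T$ be the nonnegative integer matrix that recovers the input vector from its bits. Then every nonnegative integer solution of $ay=a_0$ has $0\le Ty<M\mathbf 1$. The vectors $Ty$ so obtained are exactly the residues modulo $M$ of the members of $Q$.

Put
$$q=a_0+1,\qquad N=(q^2M)^{\lceil m/\epsilon\rceil},\qquad c=NqM\mathbf 1+e_1.$$
The reduction produces the following system, in nonnegative integer variables $y$ and $z=(z_1,\dots,z_m)$:

$$(ay)\,c+qTy+qMz=a_0c+(N-1)qM\mathbf 1.\tag{6.1}$$

Its columns are nonnegative and nonzero, and its encoding length is polynomial. Its right hand side satisfies

$$N\le\|b\|\le Nq^2M\le N^{1+\epsilon/m}.\tag{6.2}$$

**Claim 6.2.** Let $u\ge0$ be integral with $u_1=1$. Every solution of the equation obtained by multiplying (6.1) by $u$ satisfies $ay=a_0$ and $uTy\equiv0\pmod M$.

*Proof.* Since $uc>(N-1)qM\,u\mathbf 1$, we have $ay\le a_0$. Reduction modulo $q$ gives $ay\equiv a_0$, so $ay=a_0$. Cancel the terms in $c$, divide by $q$, and reduce modulo $M$. □

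Taking $u=e_1$ shows that any solution of (6.1) has $ay=a_0$. It then has $Ty\equiv0\pmod M$, which no member of $Q$ satisfies. Thus (6.1) is always infeasible.

Suppose $\alpha$ is good, and take $u=(1,\alpha,\dots,\alpha^{m-1})$. By Claim 6.2, a solution of the aggregated equation would give $v\in Q$ with $v(\alpha)\equiv0\pmod M$. But
$$|v(\alpha)|\le mK^{m-1}2^{\ell(m-1)}<M,$$
so $v(\alpha)=0$, contrary to the definition of $Q$. Hence $u$ is a Farkas multiplier, and $\|u\|\le M\le N^\epsilon\le\|b\|^\epsilon$.

Suppose instead that no $\alpha$ is good. Then $Q$ contains every nonzero $v$ with $\|v\|\le K^{m-1}$. Let $w$ be any primitive vector with $w>-N\mathbf 1$. The lattice $\mathbb Zw+M\mathbb Z^m$ has determinant $M^{m-1}=(K^{m-1})^m$. By Minkowski's theorem it contains a member of $Q$. So there are a solution $y$ of $ay=a_0$ and an integer $0\le\tau<M$ with $Ty\equiv\tau w\pmod M$. Put
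$$z=(N-1)\mathbf 1+(\tau w-Ty)/M.$$
Each entry of $\tau w-Ty$ is a multiple of $M$ and is at least $-(M-1)N$. Hence $z$ is integral and nonnegative.

With this $y$ and $z$, the left side of (6.1) equals $b+q\tau w$. Therefore every Farkas multiplier $u$ has $uw\ne0$. Lemma 4.2 and (6.2) give
$$\|u\|\ge N^{m-1}\ge\|b\|^{m-1-\epsilon}.$$
This proves Theorem 6.1. □
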